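# The Price of Principled Graph Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Edge Transformer attains 3-WL expressive power with layers of cubic cost, and Müller et al. expect that such power cannot be had cheaply. We prove this for all permutation-equivariant architectures with a fixed computation graph, without restricting depth, width, precision or the local maps. On $n$-node graphs, 3-WL expressive power costs $\Theta(n^4)$ operations in total, so stacking Edge Transformer layers is optimal up to a constant factor. Stacking is not optimal at high orders. For the $k$-dimensional folklore test, the optimal exponent lies between $1.632k-1$ and $1.716k+3$. In comparison, stacking has exponent $2k$, and an ordinary algorithm runs in time $O(n^{k+1}\log n)$. Our proofs also determine, up to logarithmic factors, how many rounds can be saved by raising the dimension of the test by less than half.

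## 1 Introduction

Higher-order graph learning architectures are usually compared by their level in the Weisfeiler–Leman hierarchy and by the cost of one layer. By these measures, the *Edge Transformer* (ET) [4] does well. Müller et al. [20] show that $t$ of its layers have the power of $t$ rounds of the folklore test 2-FWL, which is equivalent to the 3-WL. A layer costs $O(n^3)$, against $O(n^6)$ for earlier transformers of this power. Among their limitations, they suggest that a trade-off between expressivity and efficiency is probably unavoidable.

How far can this cost be lowered? The cost of one layer does not settle the question, because the full power of the 3-WL requires $\Theta(n)$ ET layers [11, 12]. Another design might use a few cubic layers and do the remaining work with cheaper ones. Lower bounds on the number of rounds do not exclude this. Indeed, we show that at high orders, mixing cheap and expensive layers saves a polynomial factor.

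We therefore study the total cost of arbitrary equivariant networks. Our contributions are as follows.

1. We show that matching $t\le n$ layers of the ET costs $\Omega(tn^3)$ in every equivariant network. The full power of the 3-WL costs $\Theta(n^4)$.
2. We show that matching the $k$-FWL costs $\Omega(n^{(2-1/\mathrm e)k-1})$. For large $k$, this far exceeds the time needed to run the test.
3. We construct equivariant networks of cost $O(n^{1.716k+3})$ that match the $k$-FWL, whereas stacking $k$-FWL layers costs $\Theta(n^{2k})$.
4. We obtain a nearly tight trade-off between the dimension of the test and its number of rounds.

## 2 Related work

Lower bounds on depth and width are known for message passing [1, 19] and for a single layer of triangular attention [16]. Our model is instead that of symmetric circuits, due to Anderson and Dawar [3]. The passage from such circuits to pebble games through *supports* is theirs and that of Dawar and Wilsenach [8]. Together with the graphs of Cai et al. [5], it shows that matching the $k$-FWL costs $\Omega(n^{k+1})$, the price of one layer. We know of no larger bound. Dawar et al. [7] use bounds on rounds to bound the depth of symmetric circuits.

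The $k$-FWL needs $\Theta(n^{k-1})$ rounds in the worst case, for every $k\ge2$. The upper bound is due to Döring and Neuen [11]. The lower bound is due to Fürer [12] for $k=2$ and to Curticapean et al. [6] for $k\ge3$. We take from [6] the idea of running a binary counter on $k$-part addresses inside a parity system with masks. Their theorem concerns $k+1$ pebbles. We add a different encoding of the counter and an analysis for up to $2k-1$ pebbles.

Bounds that survive extra pebbles were given by Grohe et al. [13] for structures of high arity, and by de Rezende et al. [9] for graphs. The latter construct graphs that the $k$-FWL distinguishes, but on which the $(k+c-1)$-FWL needs $\Omega(n^{k/(c+1)})$ rounds. We raise this exponent to $k-c$.

Our upper bound uses chains of matrix algebras, as in [13, 17]. Our code, and the classical version of our entropy argument, come from *priority encoding transmission* by Albanese et al. [2].

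## 3 Equivariant networks

A *network* on the node set $[n]$ is a directed acyclic graph of *gates* and labeled *wires*. Parallel wires have distinct labels. For each pair $(i,j)$, an input gate holds the initial 2-FWL color of $(i,j)$. Every other gate applies an arbitrary function to the multiset of pairs (label, value) on its incoming wires. Values may come from any set. One gate is the output, and the *size* is the number of wires.

The network is *equivariant* if $\mathrm{Sym}(n)$ acts on it by automorphisms that preserve labels and gate functions, send input $(i,j)$ to input $(\pi i,\pi j)$, and fix the output.

**Examples.** An ET layer uses one gate per triple $(i,l,j)$, which computes the attention score and the fused value. It also uses one gate per pair $(i,j)$, which normalizes, sums and applies the feed-forward network. Its size is $O(n^3)$. The model likewise covers invariant graph networks, matrix-product networks, standard and higher-order attention, random-walk encodings, and any mixture of these. Width and precision are free, which only strengthens lower bounds.

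**Cost.** Let $\mathrm{cost}_k(n)$ be the least size of an equivariant network whose output separates every two $n$-node graphs that the $k$-FWL distinguishes. The network may separate other graphs too. Define $\mathrm{cost}_k(n,t)$ in the same way for $t$ rounds of the $k$-FWL. Throughout, $k$ is fixed, $n$ is large, and hidden constants depend only on $k$.

## 4 The cost of Edge Transformers

Our first result says that the cost of the ET cannot be improved at any depth up to $n$. All proofs are in Appendix B, and all lower bounds hold on unlabeled simple graphs.

**Theorem 1.** *For $1\le t\le n$, we have $\mathrm{cost}_2(n,t)=\Theta(tn^3)$. Moreover, $\mathrm{cost}_2(n)=\Theta(n^4)$.*

To explain the proof, we put prices on the bijective pebble game: a round with $\ell$ pebbles costs $n^\ell$. By symmetry, a wire that depends on $\ell$ nodes comes with about $n^\ell$ copies. Hence a small network gives Spoiler a cheap winning strategy.

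Our hard graphs consist of $k$ coupled threads along a long track, with an inconsistency that Duplicator can keep at either end. To trap it, Spoiler must block all $k$ threads and carry this barrier along half of the track. For $k=2$ and fewer than four pebbles, this takes $\Omega(n)$ rounds with three pebbles each.

## 5 The cost of higher orders

The direct analogue of the ET at order $k$ stacks $\Theta(n^{k-1})$ layers of size $\Theta(n^{k+1})$. Theorem 1 might suggest that the resulting $n^{2k}$ is always optimal. The $O(n^{k+1}\log n)$ algorithm of Immerman and Lander [15] might suggest $n^{k+O(1)}$. Both guesses are wrong.

**Theorem 2.** *For every $k\ge2$,*
$$\mathrm{cost}_k(n)=\Omega\big(n^{k+2}+n^{(2-1/\mathrm e)k-1}\big)\qquad\text{and}\qquad \mathrm{cost}_k(n)=O\big(n^{1.716k+3}\big).$$

In particular, stacking is polynomially suboptimal for all $k\ge11$.

**Lower bound.** We fold the track, so that the position of the barrier is a counter value encoded across the $k$ threads. With $c$ extra pebbles, Spoiler may jump between encodings that differ in $c$ threads. Such a round costs as much as $n^{c-1}$ ordinary ones. We therefore protect the more significant digits by stronger codes, so that the jump has length $O(n^{c-1})$. The $j$-th digit takes a fraction $1/(k-j)$ of the bits of each thread. This leaves room for about $(1-1/\mathrm e)k$ digits.

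**Upper bound.** We run the $k$-FWL and, about once in $n^c$ steps, insert a few layers on $(k+c)$-tuples. These layers force most discoveries made more than about $n^c$ steps apart to be orthogonal on every set of $k-c$ coordinates. A long run thus forms a code of the same kind as above, and an entropy inequality bounds its length.

**Dimension versus rounds.** For a single value of $c$, the two arguments match.

**Theorem 3.** *Let $1\le c\le k-1$. There are $n$-node graphs that the $k$-FWL distinguishes, but that the $(k+c-1)$-FWL distinguishes only after $\Omega((n/\log^2n)^{k-c})$ rounds. If $c\le k/2$, then $O(n^{k-c}\log n)$ rounds of the $(k+c-1)$-FWL distinguish all $n$-node graphs that the $k$-FWL distinguishes.*

## 6 Limitations

Our lower bounds concern the worst case and assume a computation graph that is symmetric and depends only on $n$. They do not cover node identifiers, random features, or implementations that break symmetry, such as fast matrix multiplication. They give no discount for input-dependent sparsity.

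Our upper bounds count a local map as one gate. They therefore measure operations on tokens, not on bits. We do not close the gap between the constants $2-1/\mathrm e\approx1.632$ and $1.716$.

## 7 Conclusion

The trade-off anticipated by Müller et al. holds for all equivariant networks, and the ET meets it up to a constant factor. At high orders, equivariance with a fixed computation graph costs a factor $n^{\Theta(k)}$ over ordinary algorithms, and mixing layers of different orders beats repeating one layer. The exact exponent for $k\ge3$ remains open.

## A Extended preliminaries

**The folklore test.** The $k$-FWL first colors each $k$-tuple of nodes by its labels, equalities and adjacencies. A round replaces the coloring $\chi$ by
$$u\mapsto\Big(\chi(u),\ \{\!\!\{(\chi(u[1\to w]),\dots,\chi(u[k\to w]))\mid w\in V\}\!\!\}\Big),$$
where $u[i\to w]$ is $u$ with its $i$-th entry replaced by $w$. Two graphs are *distinguished* if their multisets of colors differ.

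**The bijective game.** A position consists of pebble pairs, each marking a node of $G$ and a node of $H$. In a round, Spoiler removes any pairs, Duplicator chooses a bijection $f\colon V(G)\to V(H)$, and Spoiler places a new pair on some $(v,f(v))$. Spoiler wins once the position is not a partial isomorphism.

The *width* of a round is the number $\ell$ of pairs on the board at its end, and its *price* is $n^\ell$. Duplicator *survives budget $b$* from a position if she can avoid losing in all plays of total price at most $b$ whose rounds have width less than $2k$.

We use the following known results.

- **(F1)** [5, 14] If Spoiler wins in $t$ rounds of width at most $k+1$, then $t$ rounds of the $k$-FWL distinguish the graphs. The same holds if a counting-logic sentence with $k+1$ variables and quantifier depth $t$ separates them. Conversely, if $t$ rounds distinguish them, then Spoiler wins in $t+k$ rounds of width at most $k+1$.
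- **(F2)** [10, Theorem 5.2B] For fixed $r$ and large $n$, every subgroup of $\mathrm{Sym}(n)$ of index less than $\binom nr$ contains $\mathrm{Alt}([n]\setminus X)$ for some $X$ with $|X|<r$.
- **(F3)** [11] If the 2-FWL distinguishes two $n$-node graphs, it does so within $O(n)$ rounds.
- **(F4)** [17, Theorem 5] A strictly increasing chain of semisimple subalgebras of $\mathbb C^{N\times N}$ has at most $2N$ members. By complexification, this applies to real matrix algebras closed under transposition.
- **(F5)** [18] The von Neumann entropies $S(J)$ of the marginals of a density matrix on a tensor product satisfy $S(J)+S(J')\ge S(J\cup J')+S(J\cap J')$.

## B Proofs

### B.1 From networks to the priced game

We begin with the support argument of [3, 8], keeping track of prices.

**Lemma 4.** *There is a constant $C_k$ such that the following holds. If an equivariant network has size $s<\binom n{2k}$, and Duplicator survives budget $C_ks$ from the empty position on $G,H$, then the network has the same output on $G$ and $H$.*

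*Proof.* Delete all gates with no path to the output. Every orbit of gates then has fewer than $\binom n{2k}$ members.

Call $X$ a *support* of a gate $g$ if $|X|<2k$ and $\mathrm{Alt}([n]\setminus X)$ fixes $g$. Supports exist by (F2). They are closed under intersection, because the alternating groups on two large overlapping sets generate the alternating group on their union. So $g$ has a least support $\mathrm{sp}(g)$, and $\mathrm{sp}(\pi g)=\pi\,\mathrm{sp}(g)$.

For a wire $\omega$ from $h$ to $g$, put $\ell(\omega)=|\mathrm{sp}(h)\cup\mathrm{sp}(g)|<4k$. The orbit of $\omega$ has at least $\binom n{\ell(\omega)}$ members, so in fact $\ell(\omega)<2k$. Let $b(g)$ be the maximum of $\sum_\omega 2k\,n^{\ell(\omega)}$ over all directed paths ending in $g$. The wires of a path lie in different orbits, since automorphisms preserve the depth of a gate. Hence $b(g)\le C_ks$ for a suitable $C_k$.

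List $\mathrm{sp}(g)$ as a tuple $u$. For an injective tuple $v$ of the same length, put $g[v]=\pi g$, where $\pi$ is any even permutation with $\pi u=v$. This is well defined. We prove the following claim by induction on depth: if Duplicator survives budget $b(g)$ from the position $(v,w)$, then the value of $g[v]$ on $G$ equals that of $g[w]$ on $H$.

For input gates, the claim holds because the position is a partial isomorphism. Otherwise, split the wires into $g$ into orbits under $\mathrm{Alt}([n]\setminus\mathrm{sp}(g))$. Take a wire $\omega$ from $h$ to $g$ in one orbit, and list $\mathrm{sp}(g)\cup\mathrm{sp}(h)$ as $uu'$. Define $\omega[vv']$ as for gates. As $vv'$ ranges over the injective extensions of $v$, this wire ranges over the corresponding orbit of wires into $g[v]$. Each wire is hit equally often, with a multiplicity independent of $v$.

Duplicator's answers in $|u'|$ successive rounds give a bijection $vv'\mapsto ww'$ between injective extensions. These rounds cost at most $2k\,n^{\ell(\omega)}$. She therefore survives budget $b(h)$ from $(vv',ww')$ and from each of its sub-positions. By induction, $\omega[vv']$ and $\omega[ww']$ carry the same value.

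Thus $g[v]$ and $g[w]$ receive the same multiset, which proves the claim. The output gate has empty support, and the lemma follows. ∎

### B.2 The hard graphs

The construction takes an integer $R\ge10k$, a space $B=\mathbb F_2^\sigma$, and an injective linear map $a\colon\mathbb F_2^m\to B^k$ with image $C$. We allow $m=\sigma=0$. We identify each integer $0\le\tau<2^m$ with its binary expansion and call $a(\tau)$ its *address*. The $k$ components are called *threads*.

**The control graph.** The graph $K$ has a vertex called the *hub*, to which we attach:

- a path of $R$ edges from the *source* to the hub;
- a path of $R$ edges from the hub to the *sink*;
- for each $0\le j<m$, a cycle of $2R+1$ edges through the hub, called *loop $j$*.

Edges are oriented along these paths and cycles, but distances ignore the orientation. The source and the sink are the two *ends*.

The middle edge $e$ of loop $j$ has *shift* $\delta_e=a(2^{j+1}-1)$, and all other edges have shift $0$. To *transport* an address, or one of its components, along a path is to add the shifts on that path. Balls of radius $6k$ in $K$ are trees, so transport within such a ball is unambiguous.

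Each vertex $v$ gets an affine subspace $A_v\subseteq C$. At the hub it is $C$. On the rest of the first path it is $\{a(0)\}$, and on the rest of the second it is $\{a(2^m-1)\}$. On the rest of loop $j$ it is
$$P_j=\{a(\tau)\mid \tau\equiv 2^j-1 \pmod{2^{j+1}}\}$$
before the middle edge $e$, and $P_j+\delta_e$ after it. For any edge $e=(v,w)$, put $A_e=A_v\cap(A_w+\delta_e)$.

A *state* is a pair $(v,\alpha)$ with $\alpha\in A_v$. Join $(v,\alpha)$ to $(w,\alpha+\delta_e)$ for all $e=(v,w)$ and $\alpha\in A_e$. Loop $j$ takes $a(\tau)\in P_j$ to $a(\tau+1)$, so the states form a single path, the *run*. Its length is
$$L=2^m(2R+1)-1.$$
The addresses $a(0),a(1),\dots$ occur in this order, each on $2R+1$ consecutive states.

**Checks.** For $\alpha\in B^k$, let $\hat\alpha=((1,\alpha_1),\dots,(1,\alpha_k))\in(\mathbb F_2\times B)^k$. For an affine subspace $A$, let $\hat A$ be the linear span of $\{\hat\alpha\mid\alpha\in A\}$. All $k$ components of an element of $\hat A$ have the same first entry, its *parity*. An element of parity $1$ equals $\hat\alpha$ for some $\alpha\in A$, since $A$ is closed under sums of an odd number of elements.

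Put $r=k(\sigma+1)$. For each edge $e$, choose linear forms $\theta_{e,1},\dots,\theta_{e,r}$ whose common kernel is $\hat A_e$. Write $\theta_{e,j}^i$ for the restriction of $\theta_{e,j}$ to component $i$.

**The equations.** We use variables $x(v,i,b)$ over $\mathbb F_2$, for $v\in V(K)$, $i\in[k]$ and $b\in B$. We also use *masks* $y_{e,j}$, for $e\in E(K)$ and $j\in[r]$. For every $e=(v,w)$, $i$ and $b$, the *chain* $(e,i,b)$ consists of the equations
$$x_{j-1}+x_j+\theta^i_{e,j}(1,b)\,y_{e,j}=0\qquad(j\in[r]).$$
Here $x_0=x(v,i,b)$ and $x_r=x(w,i,b+(\delta_e)_i)$, while $x_1,\dots,x_{r-1}$ are new *inner* variables. Finally, there are $2k$ *terminal* equations,
$$x(\text{source},i,a(0)_i)=0,\qquad x(\text{sink},i,a(2^m-1)_i)=0\qquad(i\in[k]).$$
This is the *homogeneous* system. In the *twisted* system, the terminal equation of thread $1$ at the sink has right-hand side $1$.

**The graphs.** We encode the homogeneous system as $G$ and the twisted system as $H$, in the manner of [5]. Each variable $x$ gives a *class* of two nodes, $(x,0)$ and $(x,1)$. Each equation gives a class with one node for each satisfying assignment $\beta$ of its at most three variables. This node is adjacent to the nodes $(x,\beta(x))$. Every class has its own color. The number of nodes is
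$$O\big((m+1)(\sigma+1)2^\sigma R\big).\tag{1}$$

To remove the colors, add a path with one node per class, adjacent to all nodes of that class. Add one node adjacent to the whole path and one adjacent to its first node. Attach leaves to these two so that their degrees are distinct and exceed all others. Finally, pad both graphs with isolated nodes to $n$ nodes.

Before padding, (1) still holds. Color refinement recovers the classes, so Spoiler can punish a color mismatch with two pebble pairs, in a number of rounds linear in the number of classes. Duplicator will map all added nodes identically. We may therefore argue with the colored graphs.

**Lemma 5.** *Spoiler wins on the colored graphs in $O(rL)$ rounds of width at most $k+1$.*

*Proof.* In $G$, Spoiler pebbles only nodes that assign zero to all their variables. The corresponding nodes of $H$ assign values to the same variables. He follows the run, keeping $k$ pebbles on the variables $x(v,i,\alpha_i)$ of the current state $(v,\alpha)$. At the source, their values sum to $0$, or he wins by pebbling a terminal equation.

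To cross an edge $e$, he advances along the $k$ chains $(e,i,\alpha_i)$. In step $j$, he uses the spare pair to move each pebble to the $j$-th equation of its chain. If two of these equations assign different values to $y_{e,j}$, he wins by pebbling that mask. An even number of them contain the mask, because $\theta_{e,j}(\hat\alpha)=0$. Hence the next $k$ variables again sum to $0$, and he moves the pebbles there.

At the sink, the terminal equations require the sum $1$, so he wins. ∎

### B.3 Duplicator's strategy

We identify classes with variables and equations. The *site* of $x(v,i,b)$, and of a terminal equation on it, is the vertex $v$. Both have thread $i$ and *coordinate* $b$ at $v$. The site of the equations and inner variables of a chain $(e,i,b)$ is the edge $e$. They have thread $i$ and coordinate $b$ at the tail of $e$. Coordinates at nearby vertices are defined by transport. A mask $y_{e,j}$ has site $e$ and no thread. A class is *near* $v$ if its whole site lies within distance $2k$ of $v$.

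A set $Z$ of classes *holds* the state $(v,\alpha)$ if, for every thread $i$:

1. some member of $Z$ in thread $i$ is near $v$; and
2. if $Z$ has only one member in thread $i$, and $v$ is not an end, then this member has coordinate $\alpha_i$ at $v$.

If $Z$ holds a state, then $|Z|\ge k$, and every superset of $Z$ holds that state too.

Let $\Delta(c)$ be the largest $|\tau-\tau'|$ such that $a(\tau)$ and $a(\tau')$ differ in at most $c$ threads. Put
$$\mathrm{jump}(c)=\begin{cases}4k&\text{if }m=0,\\(\Delta(c)+2)(2R+1)&\text{if }m>0.\end{cases}$$

**Lemma 6.** *Let $0\le c<k$ and $|Z|\le k+c$. Any two states held by $Z$ are at distance at most $\mathrm{jump}(c)$ on the run.*

*Proof.* Let the states be $(v,a(\tau))$ and $(v',a(\tau'))$. At least $k-c\ge1$ threads have exactly one member in $Z$. Such a member is near both $v$ and $v'$, so these vertices are at distance at most $4k$ in $K$. If $m=0$, or if one of them is an end, then this is also the distance on the run.

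Otherwise, transport $a(\tau)$ from $v$ to $v'$. If the path has no shifted edge, the address is unchanged. If it has one, then it stays in one loop and avoids the hub, so the transport follows the run. In both cases the result is $a(\tau'')$ with $|\tau''-\tau|\le1$.

By condition 2, $a(\tau'')$ and $a(\tau')$ agree in at least $k-c$ threads. Hence $|\tau-\tau'|\le\Delta(c)+1$. Each address occupies $2R+1$ consecutive states, and the bound follows. ∎

Let $U(Z)$ be the set of variables that belong to $Z$ or occur in an equation of $Z$. A terminal equation of thread $i$ is *safe* for $Z$ if no member of $Z$ in thread $i$ is near its end. Each end has a safe equation unless $Z$ holds the state at that end.

**Lemma 7.** *Let $|Z|<2k$, and let $q\ne q'$ be safe for $Z$. Suppose that $q$ and $q'$ lie at the same end, or that $Z$ holds no state. Then some assignment vanishes on $U(Z)$ and violates exactly $q$ and $q'$ in the homogeneous system.*

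*Proof.* For a set $z$ of equations, let $\partial z$ be the set of variables that occur in an odd number of them. By linear duality, it suffices to show that every $z$ with $\partial z\subseteq U(Z)$ contains both or neither of $q$ and $q'$. Fix such a $z$.

Call an edge $e$ of $K$ *free* if it is not the site of a member of $Z$. The inner variables of a free edge are not in $\partial z$. So $z$ contains each chain over $e$ entirely or not at all. Define
$$\varphi_e=\Big(\sum_{b\,:\,(e,i,b)\subseteq z}(1,b)\Big)_{i\in[k]}.$$
The masks of $e$ are not in $\partial z$ either, which means that $\theta_{e,j}(\varphi_e)=0$ for all $j$. Thus $\varphi_e\in\hat A_e$. Let $p_e$ be its parity.

A *cluster* is a connected component of $K$ after deleting the free edges. It has fewer than $2k$ edges. Hence it is a tree, and no free edge has both endpoints in it. Call a cluster *odd* if the $p_e$ of its incident free edges sum to $1$. Each free edge is counted twice, so the number of odd clusters is even.

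*Clusters without an end.* Let $W$ be such a cluster. Let $v$ be the hub if $W$ contains it, and any vertex of $W$ otherwise. For each thread $i$, let $\mu_i$ be the sum of $(1,\text{coordinate of }x\text{ at }v)$ over all variables $x\in\partial z$ of thread $i$ with site in $W$.

We evaluate this sum equation by equation. An equation on an edge of $W$ contributes two equal terms, which cancel. A chain over an incident free edge contributes one term. Hence $\mu=(\mu_i)_i$ is the sum of the incident $\varphi_e$, transported to $v$. Here a shift $\delta$ acts on component $i$ by $(p,b)\mapsto(p,b+p\delta_i)$.

Transport maps each incident $A_e$ into $A_v$. If $v$ is the hub, this holds because $A_v=C$. Otherwise, it holds because the spaces along a path avoiding the hub are transports of one another. Therefore $\mu\in\hat A_v$.

If $W$ is odd, then $\mu=\hat\alpha$ for a state $(v,\alpha)$. Every thread then has an odd number of variables of $\partial z$ in $W$. So it has a member of $Z$ with site in $W$, and this member is near $v$. If it is the only member of $Z$ in thread $i$, then those variables all share its coordinate, which must equal $\alpha_i$. Thus $Z$ holds $(v,\alpha)$.

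*Clusters with an end.* The cluster containing the end of $q$ has exactly one incident free edge $e$. As $q$ is safe, this cluster has no variable of $\partial z$ in the thread of $q$. The same count, restricted to first entries, shows that $q\in z$ if and only if $p_e=1$. So $q\in z$ exactly if this cluster is odd, and likewise for $q'$.

This settles the case of equal ends. If $Z$ holds no state, then only the two end clusters can be odd, so both or neither are. ∎

**Proposition 8.** *Duplicator has a strategy with the following property. Every play that she loses, and whose rounds have width less than $2k$, satisfies*
$$\mathrm{jump}(0)+\sum_{\text{rounds of width }k+c,\ c\ge1}\mathrm{jump}(c)\ \ge\ L/2.\tag{2}$$

*Proof.* Duplicator maintains an assignment $\xi$ that violates exactly one equation $q$ of the twisted system. This equation is terminal and safe for the pebbled classes. Adding $\xi$ maps every class of $G$ other than $q$ onto the corresponding class of $H$, and it preserves adjacency among these classes. She keeps all pebble pairs matched by this map, so the position is a partial isomorphism. Initially, $\xi=0$.

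Let $Z$ be the set of pebbled classes after Spoiler has removed pairs. Duplicator defines her bijection separately on each class $Y$. With $Z'=Z\cup\{Y\}$, she first selects an end:

- If $Z$ holds no state but $Z'$ holds one, she selects an end at distance at least $L/2$ on the run from such a state.
- Otherwise, she keeps the end of $q$.

If $Z'$ holds the state at the selected end, she maps $Y$ arbitrarily, and she gives up if Spoiler plays in $Y$. If not, the selected end has an equation $q'$ that is safe for $Z'$, and hence for $Z$. By Lemma 7, she can change $\xi$ outside $U(Z)$ so that it violates exactly $q'$. She maps $Y$ by adding the new assignment, and she adopts this assignment if Spoiler plays in $Y$.

Suppose that she gives up. Consider the last round in which $Z$ held no state, and let $Z'_1,\dots,Z'_h$ be the pebbled sets from that round on. The set $Z'_1$ holds a state at distance at least $L/2$ from the end selected in that round. This end is never changed afterwards, and $Z'_h$ holds its state.

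Consecutive sets hold a common state, namely one held by the set $Z$ between them. Since such a $Z$ has at least $k$ members, all these rounds except possibly the first have width at least $k+1$. Lemma 6 and the triangle inequality give (2). ∎

### B.4 The lower bounds

All claimed size bounds are $O(n^{2k})$. We may therefore assume that the network has size less than $\binom n{2k}$ and apply Lemma 4.

**Proof of Theorem 1 and of the bound $\Omega(n^{k+2})$.** Take $m=\sigma=0$ and $R=\lfloor\varepsilon t\rfloor$, for a small constant $\varepsilon>0$ and $t\le n$. Assume first that $R\ge10k$. By (1), the graphs fit into $n$ nodes. By Lemma 5 and (F1), $t$ rounds of the $k$-FWL distinguish them.

By (2), Duplicator loses only after $\Omega(t)$ rounds of width at least $k+1$. Lemma 4 gives $\mathrm{cost}_k(n,t)=\Omega(tn^{k+1})$. Setting $t=n$ gives $\mathrm{cost}_k(n)=\Omega(n^{k+2})$.

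For $k=2$ and the remaining bounded values of $t$, use a hexagon and two triangles, padded with isolated nodes. One round distinguishes them, and Spoiler needs width three to win. This gives $\Omega(n^3)$.

Conversely, $t$ rounds of the 2-FWL form an equivariant network of size $O(tn^3)$. By (F3), $O(n)$ rounds suffice. ∎

**Proof of the remaining lower bound in Theorem 2.** We may assume $k\ge3$. Put $D=\lfloor(1-1/\mathrm e)(k-1)\rfloor$. Then
$$\sum_{j=1}^D\frac1{k-j}\le\ln\frac{k-1}{k-1-D}\le1.\tag{3}$$
Take $R=10k$ and $m=D\sigma$, where $\sigma$ is the largest multiple of $k!$ for which the graphs fit into $n$ nodes. By (1), $N=2^\sigma$ satisfies $N=\Omega(n/\log^2n)$. Also, $N\le n$.

Write $\tau$ in base $N$, and number its digits $1,\dots,D$, starting with the least significant. Read digit $j$ as a polynomial of degree less than $k-j$ over the field with $2^{\sigma/(k-j)}$ elements. Thread $i$ stores the value of this polynomial at the $i$-th of $k$ fixed distinct points. By (3), the $D$ values fit into $\sigma$ bits. This defines an injective $\mathbb F_2$-linear map $a$, for which any $k-j$ threads determine digit $j$.

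If two addresses differ in at most $c\ge1$ threads, then their digits $j\ge c$ agree. Hence $\Delta(c)<N^{c-1}$ and $\mathrm{jump}(c)=O(n^{c-1})$. Moreover, $\mathrm{jump}(0)=O(1)$. By (2), every play that Duplicator loses has price at least
$$n^{k+1}\sum_{\text{rounds of width }k+c,\ c\ge1}n^{c-1}=\Omega(n^{k+1}L)=\Omega(n^{k+1}N^D).$$
We have $k+1+D>(2-1/\mathrm e)k-1+1/\mathrm e$, and the slack $1/\mathrm e$ absorbs the logarithmic factors. Lemmas 4 and 5 complete the proof. ∎

**Proof of the lower bound in Theorem 3.** Take $R=10k$, and let $a$ be a Reed–Solomon encoding of length $k$ and dimension $k-c$ over a field of size $N=2^\sigma=\Omega(n/\log^2n)$. Then $\Delta(c)=0$ and $L=\Theta(N^{k-c})$. By (2), Spoiler needs $\Omega(N^{k-c})$ rounds if the width is at most $k+c$. Now apply Lemma 5 and (F1). ∎

### B.5 The upper bounds

Let $\chi$ color the $k$-tuples of a graph with node set $V$. For a $(k+c)$-tuple $w$, let $\chi^+(w)$ list the colors of all tuples $(w_{i_1},\dots,w_{i_k})$, with repeated indices allowed. A *$c$-round* replaces $\chi(u)$ by $\chi(u)$ together with the $k$ multisets
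$$\{\!\!\{\chi^+(u_1,\dots,u_j,v)\mid v\in V^{k+c-j}\}\!\!\}\qquad(j\in[k]).$$
This is an equivariant layer of size $O(n^{k+c})$. A $1$-round refines a round of the $k$-FWL.

Fix two $n$-node graphs $G$ and $H$, color them in parallel, and put $\nu=2n$. The *space* $\mathcal S$ of a coloring consists of the real functions on $V(G)^k\sqcup V(H)^k$ that depend only on the color. Extending by zero, we regard it as a subspace of $(\mathbb R^\nu)^{\otimes k}$.

For $I\subseteq[k]$, write $f_I$ for $f$ viewed as a matrix. Its columns are indexed by the coordinates in $I$, and its rows by the other coordinates. Let $\mathcal B_I(\mathcal S)$ be the algebra generated by all $g_I^{\mathsf T}h_I$ with $g,h\in\mathcal S$. It is closed under transposition.

A *$c$-sweep* consists of $\lceil2c\log_2\nu\rceil+2$ successive $c$-rounds.

**Lemma 9.** *Let $1\le|I|=c\le k/2$, and suppose that a $c$-sweep turns the space $\mathcal S$ into $\mathcal S'$. Then, for all $f\in\mathcal S$ and $M\in\mathcal B_I(\mathcal S)$, the tensor with matrix $f_IM$ lies in $\mathcal S'$.*

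*Proof.* All matrices involved are block diagonal, so products are computed within each graph. Call a matrix *known* if its entry at $(y,y')\in V^c\times V^c$ depends only on the color of the tuple $yy'$, padded to length $k$ by repeating its last entry.

After one round, all generators $g_I^{\mathsf T}h_I$ are known, by the multiset with $j=2c$. By the same multiset, and since $k-c\ge c$, each further round makes the product of two known matrices known. The algebra has dimension at most $\nu^{2c}$, so it is spanned by products of at most $\nu^{2c}$ generators. Thus $M$ is known before the last round. In the last round, the multiset with $j=k$ determines $f_IM$. ∎

The next lemma is a tensor version of the converse bound for priority encoding.

**Lemma 10.** *Let $0\le\gamma<k$. Let $(\psi_t)_{t\in\mathcal T}$ be orthonormal vectors in $(\mathbb R^\nu)^{\otimes k}$, indexed by a set of integers. Suppose that $(\psi_s)_I^{\mathsf T}(\psi_t)_I=0$ whenever $1\le|I|\le\gamma$ and $|s-t|\ge2\nu^{|I|}$. Then*
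$$|\mathcal T|\le3^\gamma\nu^{d},\qquad\text{where}\quad d=k-(k-\gamma)\sum_{c=0}^{\gamma-1}\frac1{k-c}.$$

*Proof.* Pass to a fraction $3^{-\gamma}$ of $\mathcal T$ on which $\lfloor t/\nu^c\rfloor\bmod3$ is constant for each $1\le c\le\gamma$. Let $t$ be uniform on this subset. Put $X_c=\lfloor t/\nu^c\rfloor$ for $0\le c\le\gamma$, and let $X_{\gamma+1}$ be constant. All entropies are to base $\nu$. Put $\eta_c=H(X_c\mid X_{c+1})$. Then $H(t)=\sum_{c\le\gamma}\eta_c$, and $\eta_c\le1$ for $c<\gamma$.

Consider the density matrix $\mathbb E[\psi_t\psi_t^{\mathsf T}\mid X_c]$. Let $S(j,c)$ be the entropy of its marginal on $j$ coordinates, averaged over all sets of $j$ coordinates and over $X_c$. We have $0\le S(j,c)\le j$. By (F5), $S(j,c)$ is concave in $j$. Since $S(0,c)=0$, the ratio $S(j,c)/j$ does not increase with $j$.

The marginal of $\psi_t\psi_t^{\mathsf T}$ outside $I$ is $(\psi_t)_I(\psi_t)_I^{\mathsf T}$. Hence vectors with different values of $X_c$ have marginals with orthogonal ranges on every set of $k-c$ coordinates. For $c\ge1$, this follows from the hypothesis and our choice of subset. For $c=0$, it is orthonormality.

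The entropy of a mixture of states with orthogonal ranges equals the entropy of the weights plus the mean entropy of the states. Therefore
$$S(k-c,c+1)=\eta_c+S(k-c,c)\qquad(0\le c\le\gamma).$$
Divide by $k-c$, and apply this identity and the monotonicity alternately for $c=\gamma,\dots,0$. We obtain
$$1\ge\frac{S(k-\gamma,\gamma+1)}{k-\gamma}\ge\sum_{c=0}^\gamma\frac{\eta_c}{k-c}.$$
Using this to bound $\eta_\gamma$ gives
$$H(t)\le k-\gamma+\sum_{c<\gamma}\eta_c\Big(1-\frac{k-\gamma}{k-c}\Big)\le d.$$
So the subset has at most $\nu^d$ members. ∎

**Proof of the upper bound in Theorem 2.** Put $\gamma=\lfloor0.358k\rfloor$. The network starts from the initial $k$-FWL coloring and performs $T$ steps. Step $t$ consists of a $c$-sweep for each $c\in[\gamma]$ such that $\nu^c$ divides $t$, followed by a $1$-round. The output is the multiset of final colors. The size is
$$O\Big(Tn^{k+1}+\sum_{c\in[\gamma]}\frac T{\nu^c}\,n^{k+c}\log n\Big)=O(Tn^{k+1}).$$

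Let $\mathcal S_t$ be the space after step $t$, for the pair $G,H$. If $\mathcal S_t=\mathcal S_{t-1}$ for some $t\le T$, then the joint coloring is stable under the $k$-FWL. It then refines every $k$-FWL coloring, and so does the final coloring. In that case, the network separates $G$ and $H$ whenever the $k$-FWL does.

It remains to bound $T$ under the assumption that every step enlarges the space. Choose unit vectors $\psi_t\in\mathcal S_t$ orthogonal to $\mathcal S_{t-1}$. Call $t$ *good* if $t>2\nu^\gamma$ and
$$\mathcal B_I(\mathcal S_t)=\mathcal B_I(\mathcal S_{t-2\nu^{|I|}})\qquad\text{for all $I$ with }1\le|I|\le\gamma.$$
By (F4), the algebra $\mathcal B_I(\mathcal S_t)$ changes at most $2\nu^{|I|}$ times. Each change spoils at most $2\nu^{|I|}$ steps. Hence only $O(\nu^{2\gamma})$ steps are not good.

Let $t$ be good, let $|I|=c\in[\gamma]$, and let $s\le t-2\nu^c$. The matrix $M=(\psi_s)_I^{\mathsf T}(\psi_t)_I$ lies in $\mathcal B_I(\mathcal S_t)=\mathcal B_I(\mathcal S_{t-2\nu^c})$. A $c$-sweep takes place in some step strictly between $t-2\nu^c$ and $t$. By Lemma 9, the tensor $(\psi_s)_IM$ lies in $\mathcal S_{t-1}$. Thus
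$$0=\big\langle(\psi_t)_I,(\psi_s)_IM\big\rangle=\operatorname{tr}(M^{\mathsf T}M),$$
so $M=0$. Lemma 10 therefore applies to the good steps, and $T=O(\nu^{2\gamma}+\nu^d)$.

We have $2\gamma\le0.716k$. To bound $d$, put $F(x)=x\ln(k/x)$. Comparing the sum with an integral gives $d\le k+1-F(k-\gamma)$. On $[0.642k,k]$ we have $|F'|\le1$, and $F(0.642k)>0.284k$. Since $0.642k\le k-\gamma\le0.642k+1$, it follows that $d\le0.716k+2$.

Hence some $T=O(n^{0.716k+2})$, independent of $G$ and $H$, suffices. ∎

**Proof of the upper bound in Theorem 3.** Let every step consist of a $c$-sweep and a $1$-round, and fix one set $I$ of size $c$. Suppose that each of the first $T$ steps enlarges the space, and choose $\psi_t$ as above.

By (F4), all but $O(\nu^c)$ steps satisfy $\mathcal B_I(\mathcal S_t)=\mathcal B_I(\mathcal S_{t-2})$. For these steps, the computation above gives $(\psi_s)_I^{\mathsf T}(\psi_t)_I=0$ for all $s\le t-2$. The steps of one parity among them therefore give pairwise orthogonal nonzero subspaces of $\mathbb R^{\nu^{k-c}}$. So $T=O(\nu^c+\nu^{k-c})=O(n^{k-c})$.

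On $n$-node graphs, the colors after a $c$-round are definable from the previous colors in counting logic with $k+c$ variables and quantifier depth $O(1)$. By (F1), $O(n^{k-c}\log n)$ rounds of the $(k+c-1)$-FWL suffice. ∎
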